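\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1.05in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbb R}}
\newcommand{\D}{{\mathrm D}}
\newcommand{\ex}{\mathrm e}
\newcommand{\ed}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\BB}{{\mathcal B}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\PP}{{\mathcal P}}
\newcommand{\WW}{{\mathcal W}}
\newcommand{\CC}{{\mathfrak C}}
\newcommand{\Arc}{A_{\rm rc}}
\newcommand{\Crc}{C_{\rm rc}}

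\begin{document}

\title[Global stabilization by a fixed set of actuators]{Global stabilization of nonautonomous parabolic equations with subcritical odd power nonlinearities by a fixed set of actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
It is proven that one finite set of actuators and one time-dependent state feedback drive every initial state of a semilinear parabolic equation to zero, in the $H^1$-norm and at a prescribed exponential rate. The nonlinearity is a finite sum of energy subcritical terms $\hat a_j(t,x)|y|^{p_j-1}y$. Its coefficients are bounded and measurable, and may vanish or change sign, so that free solutions may blow up. The domain is bounded and Lipschitz, with Dirichlet or Neumann conditions. The actuators are indicator functions of measurable sets of arbitrarily small total volume. Their number is determined by the linear part of the equation and by the rate. It does not depend on the initial state, on the nonlinearity, or on the volume. If the linear part is autonomous and has no convection, the least possible number is attained for every rate above the first eigenvalue and outside the spectrum; on an interval this number is one. The construction is not explicit, the transient bound depends on the initial time and on the norm of the initial state, and one of the sets may be irregular. Examples show that this irregularity cannot be avoided in general, and that the result fails for some even and for some nonlocal nonlinearities.
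\end{abstract}

\maketitle

\section{Introduction}
A superlinear reaction term can make the solution of a parabolic equation blow up, and larger states can blow up on smaller spatial scales. One may therefore expect that larger states require more actuators. We show that this is not so for odd power reactions.

Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected Lipschitz domain. Let $H=L^2(\Omega)$, and let $V=H^1_0(\Omega)$ (Dirichlet conditions) or $V=H^1(\Omega)$ (Neumann conditions). For $\nu>0$ we put $A=-\nu\Delta+1\colon V\to V'$ and $|y|_V^2=\langle Ay,y\rangle$. The eigenvalues of $A$ are $1\le\alpha_1\le\alpha_2\le\dots$. We consider the system
\begin{equation}\label{sys}
\dot y+Ay+\Arc(t)y+\NN(t,y)=\sum_{i=1}^Mu_i(t)1_{\omega_i},\qquad y(s)=y_0\in V,\qquad t\ge s\ge0,
\end{equation}
where the actuators $1_{\omega_i}$ are indicator functions of subsets of $\Omega$. In the model case,
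\begin{equation}\label{model}
\begin{gathered}
\Arc(t)y=(a(t,x)-1)y+b(t,x)\cdot\nabla y,\qquad \NN(t,y)=\sum_{j=1}^n\hat a_j(t,x)|y|^{p_j-1}y,\\
a,\ b,\ \hat a_j\ \text{ bounded and measurable},\qquad 1<p_1<\dots<p_n,\qquad (d-2)p_n<d+2.
\end{gathered}
\end{equation}
We write $\Crc\coloneqq\sup_{t\ge0}|\Arc(t)|_{\LL(V,H)}$.

Rodrigues \cite[Thm.~2.5]{Rod} proved a \emph{semiglobal} result for an abstract class of systems, which contains \eqref{model} for $d\le3$ and regular or rectangular $\Omega$. It assumes uniform bounds for certain oblique projections and eigenvalue ratios, verified there for rectangular domains. For each $R>0$ it provides actuators and a feedback that stabilize the initial states with $|y_0|_V<R$. The number of actuators depends on $R$, on the nonlinearity, and on the volume that they cover. Our goal is to remove these dependencies, and to use the same actuators and the same feedback for all initial states.

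\subsection{The main result}
By a feedback we mean a law $u_i(t)=\kappa_i(t,y(t))$, where $\kappa_i$ is measurable in $t$, vanishes at $y=0$, and is Lipschitz in $y$ on each bounded subset of $[0,+\infty)\times V$.

\begin{theorem}\label{T:intro}
Assume \eqref{model}. Let $\mu>0$, and let $M\ge1$ satisfy
\begin{equation}\label{condM}
\alpha_M>\Crc^2+2\mu .
\end{equation}
Then for every $r\in(0,1)$ there are measurable sets $\omega_1,\dots,\omega_M\subset\Omega$, with $\sum_i|\omega_i|<r|\Omega|$, and a feedback, such that all solutions of the closed-loop system \eqref{sys} are global and the following holds. For every $R>0$ there is $C_R$ such that
\begin{equation}\label{goal}
|y(t)|_V\le C_R\ex^{-\mu(t-s)}|y_0|_V\qquad\text{whenever}\quad 0\le s\le R,\quad |y_0|_V\le R,\quad t\ge s.
\end{equation}
\end{theorem}

Only the constant $C_R$ depends on $R$, and this is what we mean by \emph{global} stabilization. Condition \eqref{condM} involves neither $\NN$ nor $r$. Theorem~\ref{T:intro} follows from Theorem~\ref{T:main} below, which says that if $M\ge1$ bounded nonnegative actuators stabilize the \emph{linearized} system, then $M$ indicator functions globally stabilize the nonlinear one. In the following case this gives the exact number.

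\begin{theorem}\label{T:sharp}
Assume \eqref{model}, with $b=0$ and with $a$ independent of time. Let $\mu>0$ lie above the first eigenvalue of $-\nu\Delta+a$ and not be an eigenvalue. Let $M_\mu$ be the largest multiplicity of the eigenvalues below $\mu$. Then the conclusion of Theorem~\ref{T:intro} holds with $M=M_\mu$. With fewer actuators, even arbitrary ones in $H$ and with open-loop controls, \eqref{goal} fails for every $R>0$.
\end{theorem}

On an interval the eigenvalues are simple. Thus, for instance, the equation $\partial_ty=\partial_x^2y+|y|^{p-1}y+u(t)1_\omega$ can be globally stabilized at any given rate by one scalar input, for every $p>1$ and a suitable set $\omega$ of arbitrarily small length.

These results have a price. In contrast with \cite{Rod}, the set $\omega_1$ and the law $\kappa_1$ are not explicit; both depend on the coefficients. We have no estimate for $C_R$, and uniformity in the initial time is obtained only for small states. The sets $\omega_2,\dots,\omega_M$ are finite unions of cubes, but $\omega_1$ is only measurable. If \eqref{goal} is wanted for a single $R$, as in \cite{Rod}, then $\omega_1$ can be a finite union of cubes too, with the same $M$. Finally, we do not cover the whole abstract class of \cite{Rod}: even powers and nonlinear convection are treated only when they are dominated by an odd power (Section~\ref{sS:ex}). Proposition~\ref{P:limits} shows that the global result is false in that abstract class, and that for \eqref{model} it cannot in general be obtained with finite unions of cubes alone.

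\subsection{Motivation and comparison to previous works}
Kunisch, Rodrigues, and Walter \cite{KRW} obtained semiglobal stabilization with simpler, monotone feedbacks. There too the number of actuators depends on $R$. Global results with finitely many actuators are known when the leading nonlinear term is dissipative \cite{AT,AKR}, in which case there is no blow-up.

Without a sign condition, finitely many fixed profiles give open-loop approximate controllability for polynomial nonlinearities with constant leading coefficient. See Nersesyan \cite{Ner} for the torus, and Buffe, Duca, and Parada \cite{BDP} for closed manifolds. These works use that products of the profiles span a dense space. Products of finitely many indicator functions span a finite-dimensional space, so that argument is not available here. L\"u and Wang \cite{LW} proved open-loop global controllability to trajectories for the focusing cubic heat equation on an interval, with a boundary control.

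The closest statement we know is due to Huang, Huang, Liu, and Zhuo \cite[Thm.~1.1]{HHLZ}, for the three-dimensional Navier--Stokes equations at rest. They achieve semiglobal stabilization with a fixed and minimal family of smooth localized actuators, and with a minimal number of outputs. Their controller has a memory and may depend on $R$. Here the controller is memoryless and independent of $R$, the actuators are indicator functions, and the nonlinearity is nonautonomous, may have noninteger exponents, and may vanish on any part of the domain.

Our proof uses the nonlinearity to cancel itself. Large short pulses along an actuator $\Psi$ act, through a term $\hat a|y|^{p-1}y$, like an additional actuator $\hat a\Psi^p$. This is the mechanism of Agrachev and Sarychev \cite{AS}, in the scaling form of \cite{GHM,Ner}. Realizing such directions by oscillating feedbacks is classical in finite dimensions \cite{Coron,MPS}. We combine it with small, fast spatial ripples added to $\Psi$, which serve two purposes. They change the weak limit of $\Psi^p$ but not that of $\Psi$, so one actuator can imitate as many as we need. They also allow the height of the current pulse to be read from the state, so no memory is needed. Infinitely many such modifications are combined by a nested sets argument in a weak topology, of the Baire type used in convex integration \cite{DLS}.

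\subsection{Contents and general notation}
Section~\ref{S:prelim} collects facts on solutions, averaging, and actuators. The assumptions are listed in Section~\ref{S:assump}, and the general theorem is proven in Section~\ref{S:main}. Section~\ref{S:examples} contains examples, the proofs of Theorems~\ref{T:intro} and~\ref{T:sharp}, and counterexamples. Two auxiliary lemmas are proven in the Appendix.

We denote by $(\cdot,\cdot)$ the scalar product of $H$, and by $B_\rho$ the closed ball of radius $\rho$ in $V$, centered at $0$. Note that $B_\rho$ is compact in $H$. We fix orthonormal eigenfunctions, $Ae_i=\alpha_ie_i$, and write $P_k$ for the orthogonal projection onto $E_k\coloneqq\operatorname{span}\{e_1,\dots,e_k\}$, with $P_0=0$. We put $\phi_p(y)\coloneqq|y|^{p-1}y$. For $\rho>0$ we fix a Lipschitz function $\chi_\rho\colon V\to[0,1]$, equal to $1$ on $B_{2\rho}$ and to $0$ outside $B_{3\rho}$.

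\section{Preliminaries}\label{S:prelim}

\subsection{Fields and solutions}
Fix $m\in(1,2]$ with $m>\frac{2d}{d+2}$, and let $Y\coloneqq L^m(\Omega)$. Then $V\hookrightarrow L^q(\Omega)$ for some $q>\frac m{m-1}$. By interpolation and duality there is $\theta\in(0,\frac12)$ with
\[
H\hookrightarrow Y\hookrightarrow Z\coloneqq\D(A^{-\theta}),\qquad\text{and}\qquad|\ex^{-tA}|_{\LL(Z,V)}\le t^{-\vartheta},\quad\vartheta\coloneqq\tfrac12+\theta<1.
\]

\begin{definition}
Let $I\subseteq[0,+\infty)$ be an interval and $X\in\{\R,Y,Z\}$. An $X$-valued \emph{field} on $I$ is a map $F\colon I\times V\to X$ which is measurable in $t$, satisfies $F(t,0)=0$, and is Lipschitz in $y$ on each bounded subset of $I\times V$. Fields are $Z$-valued unless stated otherwise.
\end{definition}

For example, $\phi_p$ is a $Y$-valued field if $p>1$ and $V\hookrightarrow L^{mp}(\Omega)$. A solution of
\begin{equation}\label{sysF}
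\dot y+Ay=F(t,y),\qquad y(s)=y_0,
\end{equation}
is a continuous $V$-valued function which is locally absolutely continuous in $V'$ and satisfies \eqref{sysF} almost everywhere. Equivalently, it satisfies the Duhamel formula. By the contraction principle there is a unique maximal solution, and it can be continued as long as it stays bounded in $V$. We use the Gronwall inequality in the following form \cite[Lem.~7.1.1]{Henry}. If $w\ge0$ is bounded and $w(t)\le c+\ell\int_s^t(t-\tau)^{-\vartheta}w(\tau)\ed\tau$ on an interval of length at most $T$, then $w\le Cc$, with $C$ depending only on $(\ell,T,\vartheta)$.

\subsection{Averaging}
Let $I=[t_0,t_1]$ with $t_0<t_1$, let $D\subset I\times V$ be nonempty and bounded, and let $\e\in(0,+\infty]$.

\begin{definition}
A field $F$ on $I$ is \emph{successful} for $(D,\e)$, with bound $\Lambda$, if the solutions of \eqref{sysF} with $(s,y_0)\in D$ exist on $[s,t_1]$ and stay in $B_\Lambda$, and the supremum of $|y(t_1)|_V$ over these solutions is smaller than $\e$.
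\end{definition}

For fields $F_k$ and $F$ on $I$ we write $F_k\rightharpoonup F$ if
\begin{itemize}
\item[(a)] on each ball of $V$, the maps $F_k(t,\cdot)$ have a bound and a modulus of continuity independent of $(k,t)$;
\item[(b)] for each $y\in V$, $F_k(\cdot,y)\to F(\cdot,y)$ weakly in $L^2(I,Z)$.
\end{itemize}
This holds, in particular, if $F_k\to F$ uniformly on bounded sets. The next lemma is a variant of the classical averaging theorem, cf.~\cite[Sect.~3.4]{Henry}. It is proven in the Appendix.

\begin{lemma}\label{L:aver}
If $F$ is successful with bound $\Lambda$ and $F_k\rightharpoonup F$, then $F_k$ is successful with bound $\Lambda+1$ for all large $k$.
\end{lemma}

\subsection{Actuators}
We endow the set
\[
\BB\coloneqq\{\Psi\in L^\infty(\Omega)\mid0\le\Psi\le1\}
\]
with the distance of $Z$. The embedding $H\hookrightarrow Z$ is compact. Hence $\BB$ is a compact metric space, in which convergence means weak convergence in $H$.

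Indicator functions of finite unions of cubes are dense in $\BB$. Indeed, in each cube $Q\subset\Omega$ of a fine grid we can replace $\Psi$ by the indicator function of a cube of volume $\int_Q\Psi$. The set
\[
\PP\coloneqq\{\Psi\in\D(A)\cap C^\infty(\Omega)\mid 0<\Psi(x)<1\text{ for all }x\in\Omega\}
\]
is dense as well. Indeed, $0<A^{-1}1_\Omega\le1$ by the maximum principle, so $\PP$ contains $(1-\delta)\psi+\frac\delta2A^{-1}1_\Omega$ for all $\psi\in\BB\cap C_c^\infty(\Omega)$ and $\delta\in(0,1)$.

\section{Assumptions}\label{S:assump}

\subsection{Assumptions on the state operators}
\begin{assumption}\label{A:rc}
The family $\Arc(t)\in\LL(V,H)$, $t\ge0$, is strongly measurable and bounded.
\end{assumption}

\begin{assumption}\label{A:N}
We have
\[
\NN(t,y)=\sum_{j=1}^n\hat a_j(t,\cdot)f_j(t,y),\qquad f_j(t,y)=\phi_{p_j}(y)+g_j(t,y),
\]
where the $\hat a_j$ are bounded and measurable, $1<p_1<\dots<p_n$, and $V\hookrightarrow L^{mp_n}(\Omega)$. Each $g_j$ is a $Y$-valued field on $[0,+\infty)$, and $\sup_t|g_j(t,y)|_Y$ is $o(|y|_V)$ as $|y|_V\to0$ and $o(|y|_V^{p_j})$ as $|y|_V\to+\infty$.
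\end{assumption}

\subsection{Assumption on the linearized system}
\begin{assumption}\label{A:L}
There are $M\ge1$, nonnegative $\Psi^0_1,\dots,\Psi^0_M\in L^\infty(\Omega)$, bounded measurable $K_1,\dots,K_M\colon[0,+\infty)\to V'$, and constants $C_{\rm lin},\mu_0>0$, such that the solutions for the linear field
\[
L_0(t,y)\coloneqq-\Arc(t)y+\sum_{i=1}^M(K_i(t)y)\Psi_i^0
\]
satisfy $|y(t)|_V\le C_{\rm lin}\ex^{-\mu_0(t-s)}|y_0|_V$ for all $t\ge s\ge0$ and $y_0\in V$.
\end{assumption}

We regard the $K_i$ as scalar fields. The following standard robustness property is proven in the Appendix.

\begin{lemma}\label{L:rob}
Let Assumptions~\ref{A:rc} and~\ref{A:L} hold, and let $0<\mu<\mu_0$. There are $\eta>0$ and $C_0\ge1$ with the following property. If a field $G$ satisfies $|G(t,y)|_Z\le\eta|y|_V$ on $[0,+\infty)\times V$, then the solutions for $L_0+G$ are global and satisfy $|y(t)|_V\le C_0\ex^{-\mu(t-s)}|y_0|_V$.
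\end{lemma}

\section{Stability of the closed-loop system}\label{S:main}

\begin{theorem}\label{T:main}
Let Assumptions~\ref{A:rc}--\ref{A:L} hold, and let $0<\mu<\mu_0$ and $r\in(0,1)$. Then there are measurable sets $\omega_1,\dots,\omega_M\subset\Omega$, with $\sum_i|\omega_i|<r|\Omega|$, and scalar fields $\kappa_1,\dots,\kappa_M$ on $[0,+\infty)$, such that the solutions of \eqref{sys} with $u_i=\kappa_i(t,y)$ are global and satisfy \eqref{goal} for every $R>0$. Moreover:
\begin{itemize}
\item[(i)] for $i\ge2$, $\omega_i$ is a finite union of cubes and $\kappa_i$ is linear in $y$;
\item[(ii)] $\kappa_1$ is linear in $y$ on a fixed ball $B_{\rho_0}$, and for small $|y_0|_V$ the estimate in \eqref{goal} holds with one constant for all $s\ge0$;
\item[(iii)] the input $|u(t)|_{\R^M}$ satisfies a bound of the same form as \eqref{goal};
\item[(iv)] for any single $R$, the estimate \eqref{goal} and the volume bound persist, with the same feedback, when $\omega_1$ is replaced by a suitable finite union of cubes.
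\end{itemize}
\end{theorem}

The proof is given in Section~\ref{sS:proof}. Its main step is the following cancellation property.

\subsection{Cancellation of a power term}\label{sS:cancel}
In Sections~\ref{sS:cancel}--\ref{sS:proofP} we fix $I=[t_0,t_1]$, $\rho>0$, $\e\in(0,+\infty]$, and a nonempty bounded set
\begin{equation}\label{setD}
D\subseteq(\{t_0\}\times V)\cup(I\times B_\rho).
\end{equation}
Success always refers to $(D,\e)$.

\begin{proposition}\label{P:cancel}
Let $p>1$ with $V\hookrightarrow L^{mp}(\Omega)$, let $\hat a$ be bounded and measurable on $I\times\Omega$, and let $F$ be a field on $I$ with
\begin{equation}\label{growth}
\sup_{t\in I}|F(t,y)+\hat a(t,\cdot)\phi_p(y)|_Z=o(|y|_V^p)\qquad\text{as }|y|_V\to+\infty.
\end{equation}
Let $\kappa$ be a scalar field, $W$ a $Y$-valued field vanishing on $I\times B_{2\rho}$, and $\OO\subseteq\BB$ an open set. Suppose that $F+\kappa\Psi+\hat aW$ is successful for some $\Psi\in\OO$. Then there are $\Psi'\in\OO$ and a scalar field $\kappa'$, equal to $\kappa$ on $I\times B_\rho$, such that $F+\kappa'\Psi'$ is successful.
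\end{proposition}

Thus the distributed feedback $\hat aW$ can be dropped, at the cost of a weakly small change of the actuator and of a change of its input outside $B_\rho$.

Let $\CC$ be the class of functions on $I\times H$ of the form
\begin{equation}\label{cyl}
\gamma(t,y)=\Gamma\bigl(t,(y,\varphi_1),\dots,(y,\varphi_N)\bigr),\qquad N\ge1,\quad\Gamma\in C^\infty(\R^{1+N}),\quad\varphi_i\in V,
\end{equation}
which vanish on $I\times U$ for some neighborhood $U$ of $B_\rho$ \emph{in $H$}. If $\gamma,g\in\CC$ and $\Psi\in H$, then $\gamma(t,y+g(t,y)\Psi)$ is again in $\CC$. We call $\gamma$ \emph{$\Psi$-invariant} if $\gamma(t,y+c\Psi)=\gamma(t,y)$ for all $c\in\R$.

With the data of Proposition~\ref{P:cancel}, let $\Psi\in\PP$ and $v_1,\dots,v_l\in L^\infty(\Omega)$, $l\ge0$. We say that $(\Psi;v_1,\dots,v_l)$ is \emph{sufficient} if there are a scalar field $\widetilde\kappa$, equal to $\kappa$ on $I\times B_\rho$, and \emph{coefficients} $\gamma_1,\dots,\gamma_l\in\CC$, such that
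\[
F+\widetilde\kappa\Psi+\hat a\sum_{i=1}^l\phi_p(\gamma_i)v_i
\]
is successful. We shall find a sufficient tuple, and then remove the $v_i$ one at a time.

\subsection{Auxiliary results}

\begin{lemma}\label{L:finite}
There are $\Psi\in\OO\cap\PP$ and nonzero $\zeta_1,\dots,\zeta_l\in C_c^\infty(\Omega)$ such that $(\Psi;\zeta_1^2,\dots,\zeta_l^2)$ is sufficient.
\end{lemma}

\begin{proof}
By Lemma~\ref{L:aver} and the density of $\PP$, the field $F+\kappa\Psi+\hat aW$ is successful for some $\Psi\in\OO\cap\PP$. For each open cube $Q\subset\Omega$ of the grid of mesh $\frac1k$, $k\ge2$, choose $\zeta_Q\in C_c^\infty(Q)$ with $0\le\zeta_Q\le1$ and $|\{\zeta_Q=1\}|\ge(1-\frac1k)|Q|$. The operators
\[
\Pi_kh\coloneqq\sum_Q\Bigl(\frac1{|Q|}\int_Qh\Bigr)\zeta_Q^2
\]
have norm at most $1$ in $Y$ and converge strongly to the identity. The same is true of $P_k$ in $V$. Hence $\hat a\Pi_kW(t,P_ky)\rightharpoonup\hat aW(t,y)$. By Lemma~\ref{L:aver} we can fix $k$ such that the field remains successful when $W$ is replaced by
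\[
\sum_Qc_Q(t,P_ky)\zeta_Q^2,\qquad c_Q(t,\xi)\coloneqq\frac1{|Q|}\int_QW(t,\xi),\quad\xi\in E_k.
\]

Extend $\psi_Q\coloneqq\phi_p^{-1}\circ c_Q$ by zero for $t\notin I$. On balls of $E_k$ this function is bounded and H\"older continuous in $\xi$, uniformly in $t$, and it vanishes for $|\xi|_V\le2\rho$. Let $\Gamma_{Q,i}$ be its mollification in $\R\times E_k$ at scale $\frac1i$. On balls, these smooth functions are bounded and H\"older continuous in $\xi$, uniformly in $(i,t)$. Further, $\Gamma_{Q,i}(\cdot,\xi)\to\psi_Q(\cdot,\xi)$ in $L^1(I)$ for every $\xi$. For large $i$ the function $\gamma_{Q,i}(t,y)\coloneqq\Gamma_{Q,i}(t,P_ky)$ vanishes on $\{y\in H\mid|P_ky|_V<\frac32\rho\}$, so it belongs to $\CC$. We have $\hat a\phi_p(\gamma_{Q,i})\zeta_Q^2\rightharpoonup\hat ac_Q(t,P_ky)\zeta_Q^2$ as $i\to+\infty$, and we apply Lemma~\ref{L:aver} once more.
\end{proof}

\begin{lemma}[Pulses]\label{L:pulse}
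If $(\Psi;v_1,\dots,v_l,\Psi^p)$ is sufficient, with a $\Psi$-invariant last coefficient, then $(\Psi;v_1,\dots,v_l)$ is sufficient.
\end{lemma}

\begin{proof}
Write the successful field as
\[
G=F+\widetilde\kappa\Psi+\hat a\WW+\hat a\phi_p(\gamma)\Psi^p,\qquad\WW=\sum_{i=1}^l\phi_p(\gamma_i)v_i.
\]
Fix $h\in C_c^\infty(0,1)$ with $h\ge0$ and $\int_0^1h^p=1$, extended by zero. For $\lambda\ge1$, let $h_\lambda$ be the smooth $1$-periodic function with $h_\lambda(\tau)=\lambda h(\lambda^p\tau)$ on $[0,1]$. Define
\[
G_\lambda(\tau,t,z)\coloneqq F\bigl(t,z-h_\lambda(\tau)\gamma(t,z)\Psi\bigr)+h_\lambda(\tau)\gamma(t,z)A\Psi+\widetilde\kappa(t,z)\Psi+\hat a\WW(t,z).
\]

\emph{Step 1: the height of the pulses.} With $\gamma=\gamma(t,z)$ we have
\[
\int_0^1F(t,z-h_\lambda(\tau)\gamma\Psi)\ed\tau=(1-\lambda^{-p})F(t,z)+\lambda^{-p}\int_0^1F(t,z-\lambda h(\tau)\gamma\Psi)\ed\tau.
\]
By \eqref{growth}, as $\lambda\to+\infty$ the last term equals
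\[
-\hat a\int_0^1\phi_p\bigl(\lambda^{-1}z-h(\tau)\gamma\Psi\bigr)\ed\tau+o(1)=\hat a\phi_p(\gamma)\Psi^p+o(1)
\]
in $Z$, uniformly on bounded subsets of $I\times V$. Also $\int_0^1h_\lambda=O(\lambda^{1-p})$. So $\overline G_\lambda\coloneqq\int_0^1G_\lambda(\tau,\cdot,\cdot)\ed\tau$ tends to $G$ uniformly on bounded sets. By Lemma~\ref{L:aver} we can fix $\lambda$ such that $\overline G_\lambda$ is successful.

\emph{Step 2: the frequency.} For integers $k\ge1$, put $\tau_k(t)\coloneqq k\frac{t-t_0}{t_1-t_0}$ and $G^k(t,z)\coloneqq G_\lambda(\tau_k(t),t,z)$. These fields are Lipschitz on balls, uniformly in $k$. For fixed $z$, the map $\tau\mapsto G_\lambda(\tau,t,z)$ is periodic and Lipschitz, uniformly in $t$. It can therefore be uniformly approximated by periodic step functions of $\tau$ with coefficients in $L^\infty(I,Z)$. A bounded periodic function of $\tau_k(t)$ converges weakly-$*$ to its mean. Hence $G^k\rightharpoonup\overline G_\lambda$, and we can fix $k$ such that $G^k$ is successful.

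\emph{Step 3: change of variables.} The function $g(t,z)\coloneqq h_\lambda(\tau_k(t))\gamma(t,z)$ belongs to $\CC$, is $\Psi$-invariant, and vanishes for $t\in\{t_0,t_1\}$. By invariance,
\[
y=z-g(t,z)\Psi\quad\Longleftrightarrow\quad z=y+g(t,y)\Psi.
\]
Represent $g$ as in \eqref{cyl}, and set
\[
g^\sharp(t,z)\coloneqq\partial_t\Gamma+\sum_{i=1}^N\partial_i\Gamma\,\langle G^k(t,z)-Az,\varphi_i\rangle,
\]
with the derivatives evaluated at $(t,(z,\varphi_1),\dots,(z,\varphi_N))$. The time derivative and the $H$-gradient of $g$ vanish on $I\times B_\rho$. So $g^\sharp$ is a scalar field vanishing there.

Let $z$ be a solution for $G^k$ with data in $D$. Then $\frac{\mathrm d}{\mathrm dt}g(t,z(t))=g^\sharp(t,z(t))$, and $y\coloneqq z-g(t,z)\Psi$ satisfies
\[
\dot y+Ay=G^k(t,z)-g^\sharp(t,z)\Psi-g(t,z)A\Psi=F(t,y)+\kappa'(t,y)\Psi+\hat a\WW'(t,y),
\]
where
\[
\kappa'(t,y)\coloneqq(\widetilde\kappa-g^\sharp)(t,y+g(t,y)\Psi),\qquad\WW'(t,y)\coloneqq\WW(t,y+g(t,y)\Psi).
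\]
Here $\kappa'$ is a scalar field equal to $\kappa$ on $I\times B_\rho$, and $\WW'$ has the same form as $\WW$, with new coefficients in $\CC$. By \eqref{setD}, $g$ vanishes on $D$. Thus $y$ and $z$ agree at the initial time and at $t_1$. Moreover $y-z$ is bounded in $V$, uniformly over $D$. Therefore $F+\kappa'\Psi+\hat a\WW'$ is successful.
\end{proof}

\begin{lemma}[Ripples]\label{L:ripple}
Let $(\Psi;v_1,\dots,v_l,v)$ be sufficient. Let $w\in C_c^\infty(\Omega)$ be nonzero, with $|w|<\min\{\Psi,1-\Psi\}$ in $\Omega$, and put $\Psi_k\coloneqq\Psi+w\sin(kx_1)\in\PP$. Let $v^k\to v$ weakly-$*$ in $L^\infty(\Omega)$. Then $\Psi_k\to\Psi$ in $\BB$ and, for large $k$, the tuple $(\Psi_k;v_1,\dots,v_l,v^k)$ is sufficient, with a $\Psi_k$-invariant last coefficient.
\end{lemma}

\begin{proof}
The functions $w_k\coloneqq w\sin(kx_1)$ tend weakly to zero in $H$, and $(\Psi_k,w_k)\to\frac12|w|_H^2>0$. For large $k$ put
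\[
\ell_k(y)\coloneqq\frac{(y,w_k)}{(\Psi_k,w_k)},\qquad\pi_ky\coloneqq y-\ell_k(y)\Psi_k.
\]
Then $\pi_k\Psi_k=0$, the $\pi_k$ are uniformly bounded in $\LL(H)$, and by compactness $|\pi_ky-y|_H\to0$ uniformly on balls of $V$.

Let $\gamma$ be the coefficient of $v$. It vanishes on $I\times U$, with $U\supset B_\rho$ open in $H$. The function $\gamma^k(t,y)\coloneqq\gamma(t,\pi_ky)$ has the form \eqref{cyl} and is $\Psi_k$-invariant. Since $B_\rho$ is compact in $H$, for large $k$ the open set $\pi_k^{-1}(U)$ contains $B_\rho$. So $\gamma^k\in\CC$. On bounded subsets of $I\times V$ the $\gamma^k$ are uniformly Lipschitz and converge uniformly to $\gamma$. It follows that
\[
\widetilde\kappa\Psi_k+\hat a\phi_p(\gamma^k)v^k\rightharpoonup\widetilde\kappa\Psi+\hat a\phi_p(\gamma)v.
\]
We keep the other terms unchanged and apply Lemma~\ref{L:aver}.
\end{proof}

\subsection{Proof of Proposition~\ref{P:cancel}}\label{sS:proofP}
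Suppose that $(\Psi;v_1,\dots,v_l,\zeta^2)$ is sufficient, with $\Psi\in\OO$ and $0\ne\zeta\in C_c^\infty(\Omega)$. We claim that $(\Psi';v_1,\dots,v_l)$ is sufficient for some $\Psi'\in\OO\cap\PP$. Starting from Lemma~\ref{L:finite}, finitely many applications of this claim prove the proposition.

First apply Lemma~\ref{L:ripple}, with any admissible $w$ and with $v^k=v=\zeta^2$. After renaming $\Psi_k$ as $\Psi$, we may assume that the coefficient $\gamma$ of $\zeta^2$ is $\Psi$-invariant, and still $\Psi\in\OO$.

For small $\delta>0$ the function $w\coloneqq\delta\zeta\Psi^{1-p/2}$ is admissible in Lemma~\ref{L:ripple}, because $\Psi$ stays away from $0$ and $1$ on the support of $\zeta$. By Taylor's formula, uniformly in $\Omega$,
\[
\sigma\coloneqq\frac1{2\pi}\int_0^{2\pi}(\Psi+w\sin\tau)^p\ed\tau=\Psi^p+c_\delta\zeta^2+O(\delta^3),\qquad c_\delta\coloneqq\frac{p(p-1)}4\delta^2.
\]
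So $c_\delta^{-1}(\sigma-\Psi^p)\to\zeta^2$ uniformly as $\delta\to0$. By Lemma~\ref{L:aver} we can fix $\delta$ such that the field remains successful when $\phi_p(\gamma)\zeta^2$ is replaced by
\[
\phi_p(\gamma)\,c_\delta^{-1}(\sigma-\Psi^p)=\phi_p\bigl(c_\delta^{-1/p}\gamma\bigr)\sigma+\phi_p\bigl(-c_\delta^{-1/p}\gamma\bigr)\Psi^p.
\]
Thus $(\Psi;v_1,\dots,v_l,\sigma,\Psi^p)$ is sufficient, with a $\Psi$-invariant last coefficient. By Lemma~\ref{L:pulse}, $(\Psi;v_1,\dots,v_l,\sigma)$ is sufficient.

Now let $\Psi_k=\Psi+w\sin(kx_1)$, with this $w$. By periodic averaging, $\Psi_k^p\to\sigma$ weakly-$*$ in $L^\infty(\Omega)$. By Lemma~\ref{L:ripple}, for large $k$ we have $\Psi_k\in\OO$, and $(\Psi_k;v_1,\dots,v_l,\Psi_k^p)$ is sufficient with a $\Psi_k$-invariant last coefficient. By Lemma~\ref{L:pulse} again, $(\Psi_k;v_1,\dots,v_l)$ is sufficient. \qed

\begin{corollary}\label{C:cancel}
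Let Assumption~\ref{A:N} hold. Let $L$ be a field which is linear in $y$, $\kappa$ a scalar field, and $\OO\subseteq\BB$ an open set. Suppose that $L-\chi_\rho\NN+\kappa\Psi$ is successful for some $\Psi\in\OO$. Then there are a nonempty open set $\OO'\subseteq\OO$, a number $\Lambda$, and a scalar field $\kappa'$ equal to $\kappa$ on $I\times B_\rho$, such that $L-\NN+\kappa'\Psi$ is successful with bound $\Lambda$ for all $\Psi\in\OO'$.
\end{corollary}

\begin{proof}
Put $F_j\coloneqq L-\sum_{i\le j}\hat a_if_i-\chi_\rho\sum_{i>j}\hat a_if_i$. Then $F_0=L-\chi_\rho\NN$, $F_n=L-\NN$, and
\[
F_{j-1}=F_j+\hat a_j(1-\chi_\rho)f_j,\qquad1\le j\le n.
\]
The field $F_j$ satisfies \eqref{growth} with $(p,\hat a)=(p_j,\hat a_j)$. Apply Proposition~\ref{P:cancel} for $j=1,\dots,n$ in turn, with $W=(1-\chi_\rho)f_j$. This gives a successful field $L-\NN+\kappa'\Psi'$ with $\Psi'\in\OO$. By Lemma~\ref{L:aver}, success persists with a common bound for all $\Psi$ near $\Psi'$ in $\BB$.
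\end{proof}

\subsection{Proof of Theorem~\ref{T:main}}\label{sS:proof}
\emph{Step 1: small states.} Let $\eta$ and $C_0$ be as in Lemma~\ref{L:rob}. Replacing $(\Psi_i^0,K_i)$ by $(\delta\Psi_i^0,\delta^{-1}K_i)$ does not change $L_0$. So we may assume that $\Psi_i^0\in\BB$ and $\sum_i\int_\Omega\Psi_i^0<r|\Omega|$. Write $\|K_i\|\coloneqq\sup_t|K_i(t)|_{V'}$. Choose finite unions of cubes $\omega_2,\dots,\omega_M$, and an open neighborhood $\OO_0$ of $\Psi_1^0$ in $\BB$, such that for all $\Psi\in\OO_0$,
\begin{equation}\label{vol}
\int_\Omega\Psi+\sum_{i\ge2}|\omega_i|<r|\Omega|,\qquad\|K_1\||\Psi-\Psi_1^0|_Z+\sum_{i\ge2}\|K_i\||1_{\omega_i}-\Psi_i^0|_Z\le\frac\eta2.
\end{equation}
Set $\kappa_i\coloneqq K_i$ for $i\ge2$, and $L(t,y)\coloneqq-\Arc(t)y+\sum_{i\ge2}(K_i(t)y)1_{\omega_i}$. Choose $\rho_0>0$ such that $|\NN(t,y)|_Z\le\frac\eta2|y|_V$ on $[0,+\infty)\times B_{3\rho_0}$. By Lemma~\ref{L:rob}, for $\Psi\in\OO_0$ all solutions for the field
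\[
F_\Psi^0\coloneqq L-\chi_{\rho_0}\NN+K_1\Psi
\]
satisfy
\begin{equation}\label{local}
|y(t)|_V\le C_0\ex^{-\mu(t-s)}|y(s)|_V,\qquad t\ge s.
\end{equation}
We put $\e_0\coloneqq\rho_0/C_0$.

\emph{Step 2: induction.} Let $T_0=1$ and $\kappa^0=K_1$. For $k\ge1$ we construct numbers $T_k\ge T_{k-1}+1$ and $\rho_k\ge\rho_{k-1}+1$, a scalar field $\kappa^k$ on $[0,T_k]$, and a nonempty open set $\OO_k\subseteq\BB$ with $\overline{\OO_k}\subseteq\OO_{k-1}$. With $D_k\coloneqq[0,T_k]\times B_{\rho_k}$, they will satisfy:
\begin{itemize}
\item[(P1)] $\kappa^k=\kappa^{k-1}$ on $D_{k-1}$, and $\kappa^k=K_1$ on $[0,T_k]\times B_{\rho_0}$;
\item[(P2)] for all $\Psi\in\OO_k$, the field $L-\NN+\kappa^k\Psi$ on $[0,T_k]$ is successful for $(D_{k-1},\e_0)$, with bound $\rho_k$;
\item[(P3)] $\int_\Omega\Psi(1-\Psi)<\frac1k$ for all $\Psi\in\OO_k$.
\end{itemize}
Suppose that stage $k\ge0$ is given.

We first prevent blow-up before $T_k$. Take $I=[0,T_k]$, $\rho=\rho_k$, $D=D_k$, and $\e=+\infty$. For $\Psi\in\OO_k$, the field $L-\chi_{\rho_k}\NN+\chi_{\rho_k}\kappa^k\Psi$ is globally Lipschitz in $y$, hence successful. Corollary~\ref{C:cancel} gives a nonempty open set $\OO'\subseteq\OO_k$, a bound $\Lambda'$, and a scalar field $\kappa'$ on $[0,T_k]$ equal to $\kappa^k$ on $D_k$.

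Next we bring these solutions close to zero. Choose $T_{k+1}\ge T_k+1$ with $C_0\ex^{-\mu(T_{k+1}-T_k)}\Lambda'<\e_0$. Take $I=[T_k,T_{k+1}]$, $\rho=\rho_0$, $D=\{T_k\}\times B_{\Lambda'}$, and $\e=\e_0$. By \eqref{local}, $F^0_\Psi$ is successful for $\Psi\in\OO'$. Corollary~\ref{C:cancel} gives a nonempty open set $\OO''\subseteq\OO'$, a bound $\Lambda''$, and a scalar field $\kappa''$ equal to $K_1$ on $I\times B_{\rho_0}$.

Let $\kappa^{k+1}$ be $\kappa'$ for $t\le T_k$ and $\kappa''$ for $t>T_k$, and let $\rho_{k+1}\coloneqq\max\{\rho_k+1,\Lambda',\Lambda''\}$. Then (P1) holds at stage $k+1$, and (P2) holds for all $\Psi\in\OO''$. The function $\Psi\mapsto\int_\Omega\Psi(1-\Psi)$ is upper semicontinuous on $\BB$, and it vanishes on the dense set of indicator functions. So the set where it is smaller than $\frac1{k+1}$ is open and dense. We take for $\OO_{k+1}$ an open ball of $\BB$ whose closure lies in the intersection of this set with $\OO''$.

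\emph{Step 3: conclusion.} Since $\BB$ is compact, the set $\bigcap_k\OO_k=\bigcap_k\overline{\OO_k}$ contains a point. By (P3) this point is an indicator function $1_{\omega_1}$, and \eqref{vol} gives the volume bound. The sets $D_k$ exhaust $[0,+\infty)\times V$. By (P1), setting $\kappa_1\coloneqq\kappa^k$ on $D_k$ defines a scalar field on $[0,+\infty)$, equal to $K_1$ for $y\in B_{\rho_0}$.

Given $R$, choose $k\ge1$ with $[0,R]\times B_R\subseteq D_{k-1}$. Let $\Psi\in\OO_k$ and $(s,y_0)\in D_{k-1}$. The graph of the solution $y$ given by (P2) lies in $D_k$. Hence $y$ is the solution for $L-\NN+\kappa_1\Psi$ on $[s,T_k]$. This field vanishes at $y=0$ and is Lipschitz on $D_k$, so the Gronwall inequality gives $|y(t)|_V\le C_k|y_0|_V$ on $[s,T_k]$. We also have $|y(T_k)|_V<\e_0$. By \eqref{local}, the solution for $F_\Psi^0$ issued from $(T_k,y(T_k))$ stays in $B_{\rho_0}$, where the two fields agree. It therefore continues $y$ for all later times, and
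\[
|y(t)|_V\le C_0C_k\ex^{\mu T_k}\ex^{-\mu(t-s)}|y_0|_V,\qquad t\ge s.
\]
The choice $\Psi=1_{\omega_1}$ gives global existence and \eqref{goal}. Choosing instead the indicator function of a finite union of cubes in $\OO_k$ gives (iv). Property (i) holds by construction, and (ii) follows from \eqref{local} for $|y_0|_V\le\e_0$. Finally, (iii) holds because $|\kappa_i(t,y)|\le C_k'|y|_V$ on $D_k\cup([0,+\infty)\times B_{\rho_0})$. \qed

\section{Parabolic equations with power nonlinearities}\label{S:examples}

\subsection{The nonlinear operators}\label{sS:ex}
If $(d-2)p_n<d+2$, then $V\hookrightarrow L^{mp_n}(\Omega)$ for all $m$ slightly larger than $\max\{1,\frac{2d}{d+2}\}$. Hence \eqref{model} satisfies Assumptions~\ref{A:rc} and~\ref{A:N}, with $g_j=0$. The terms $g_j$ cover two further cases.

\emph{Lower order terms.} Let $p>1$ with $(d-2)p<d+2$, and let $|\hat a|$ be bounded and bounded away from zero. To $\hat a\phi_p(y)$ we may add finitely many terms
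\[
c|y|^q,\quad c\,\phi_q(y)\quad(1<q<p),\qquad(\hat b\cdot\nabla y)\phi_q(y)\quad(1\le q<p-1,\ (d-2)q<2),
\]
with bounded measurable $c(t,x)$ and $\hat b(t,x)$. Indeed, for $m$ close to its lower bound, the H\"older and Sobolev inequalities show that each of them, divided by $\hat a$, is a $Y$-valued field. It is positively homogeneous of a degree in $(1,p)$, so it can be included in $g_1$.

\emph{Stabilization to trajectories.} Let $\hat z$ be a global free solution of \eqref{sys}--\eqref{model} which is bounded on $(0,+\infty)\times\Omega$. The difference between a controlled solution and $\hat z$ solves \eqref{sys}, with $a+\sum_j\hat a_j\phi_{p_j}'(\hat z)$ in place of $a$, and with
\[
f_j(t,y)=\phi_{p_j}(\hat z+y)-\phi_{p_j}(\hat z)-\phi_{p_j}'(\hat z)y.
\]
Assumption~\ref{A:N} follows from the pointwise bounds $|\partial_yg_j|\le C(1+|y|^{p_j-1})$ and
\[
|g_j|\le C\min\bigl\{|y|^{\min\{2,p_j\}}+|y|^{p_j},\ 1+|y|+|y|^{p_j-1}\bigr\}.
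\]

\subsection{Proof of Theorem~\ref{T:intro}}
It remains to check Assumption~\ref{A:L}, with $\mu_0>\mu$. On a Lipschitz domain the eigenfunctions are bounded, because $\ex^{-tA}$ maps $H$ into $L^\infty(\Omega)$ for $t>0$ \cite[Ch.~2]{Davies}. Take $\Psi_i^0\coloneqq e_i+|e_i|_{L^\infty}$ for $i<M$, and $\Psi_M^0\coloneqq1_\Omega$. Their span contains $E_{M-1}$, so there are $K_i\in V'$ with $\sum_i(K_iy)\Psi_i^0=-\frac{\alpha_M}2P_{M-1}y$. The field $L_0$ takes values in $H$, so its solutions are strong solutions. Multiplication by $2Ay$ gives
\[
\frac{\mathrm d}{\mathrm dt}|y|_V^2\le-|Ay|_H^2+\Crc^2|y|_V^2-\alpha_M|P_{M-1}y|_V^2\le-(\alpha_M-\Crc^2)|y|_V^2.
\]
Thus we can take $\mu_0=\frac12(\alpha_M-\Crc^2)$, which exceeds $\mu$ by \eqref{condM}. \qed

\subsection{Proof of Theorem~\ref{T:sharp}}
The role of $M_\mu$ in linear and local stabilization is well known \cite{BT}, and the lower bound is proven as in \cite[Prop.~3.1]{HHLZ}.

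Let $M=M_\mu$, and let $E$ be the sum of the eigenspaces of the self-adjoint operator $-\nu\Delta+a$ with eigenvalues below $\mu$. The orthogonal projection onto each of these eigenspaces maps $L^\infty(\Omega)$ onto it. So the tuples in $L^\infty(\Omega)^M$ whose projections span every one of them form an open dense set. Choose such a tuple $(\Psi_i^0)$ near $(1_\Omega,\dots,1_\Omega)$, so that $\Psi_i^0\ge0$. By the Hautus test, the linear system projected onto $E$ is controllable. Hence a linear feedback of the component in $E$ makes this component decay at a rate larger than $\mu$. The component in $E^\perp$ is governed by eigenvalues larger than $\mu$, and its forcing decays in $H$ at a rate larger than $\mu$. So Assumption~\ref{A:L} holds with some $\mu_0>\mu$, and Theorem~\ref{T:main} applies.

If $M<M_\mu$, there is an eigenfunction $e$, with $|e|_H=1$ and eigenvalue $\beta<\mu$, which is orthogonal to all the actuators. Suppose that \eqref{goal} can be achieved for $s=0$ and $y_0=\delta e$, for all small $\delta>0$. Then
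\[
\tfrac{\mathrm d}{\mathrm dt}(y,e)+\beta(y,e)=-\langle\NN(t,y),e\rangle=o(\delta),
\]
uniformly in $t$. For fixed $t$ this gives $(y(t),e)=\delta\ex^{-\beta t}+o(\delta)$. Letting $\delta\to0$, we obtain $\ex^{-\beta t}\le C_R|e|_V\ex^{-\mu t}$ for all $t\ge0$, which is impossible. \qed

\subsection{Remarks on the assumptions}
The next examples show why we need a pointwise nonlinearity, odd powers, and an irregular set $\omega_1$. They rely on the classical test function method and on a barrier of Keller--Osserman type. See \cite{FCZ} for related obstructions with localized controls.

\begin{proposition}\label{P:limits}
Let $\Arc=0$. Say that a finite family of actuators in $H$ \emph{fails} if there is $(s,y_0)\in[0,+\infty)\times V$ for which no input $u\in L^2_{\rm loc}$ gives a global solution.
\begin{itemize}
\item[(i)] For $\NN(y)=-|y|_H^2y$, which satisfies \cite[Assum.~3.4]{Rod}, every finite family fails.
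\item[(ii)] If $d\le3$, there is a bounded $\hat a(t,x)$ such that, for $\NN=\hat ay^2$, every finite family fails.
\item[(iii)] If $d=1$, there is a bounded $\hat a(t,x)$ such that, for $\NN=\hat ay^3$, every finite family vanishing on a common subinterval of $\Omega$ fails.
\end{itemize}
\end{proposition}

\begin{proof}
In each case we choose a nonzero $\varphi\in\D(A)$ orthogonal to the $M$ actuators, and take for $y_0$ a large positive multiple of $\varphi$. Suppose that a global solution exists. Then $w\coloneqq(y,\varphi)$ satisfies $\dot w=-(y,A\varphi)-(\NN(t,y),\varphi)$.

(i) Take $\varphi\in E_{M+1}$ with $|\varphi|_H=1$. As long as $w\ge2\alpha_{M+1}^{1/2}$, we have
\[
\dot w\ge|y|_H(|y|_Hw-\alpha_{M+1})\ge\tfrac34w^3.
\]
Hence $w$ blows up.

(ii) Fix nonzero $\zeta_1,\zeta_2,\ldots\in C_c^\infty(\Omega)$ with disjoint supports, and enumerate the finite sequences of signs. For $t\in[k,k+1)$, let $-\hat a$ be equal, on the support of $\zeta_i$, to the $i$th entry of the $k$th sequence, and let it be zero where this does not define it. Take $\varphi=\sum_{i\le M+1}c_i\zeta_i^4$. There is $k$ such that $-\hat a\varphi=|\varphi|$ on $[k,k+1)$, and we take $s=k$. Since $|A\varphi|^2\le C|\varphi|$ pointwise, we find
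\begin{equation}\label{riccati}
\dot w\ge\frac12\int_\Omega|\varphi|y^2-C\ge cw^2-C\qquad\text{on }(k,k+1),
\end{equation}
with $c,C>0$ independent of $y_0$ and $u$. If $w(k)$ is large, $w$ blows up before $k+1$.

(iii) Enumerate the intervals $J_k\subset\Omega$ with rational endpoints. For $t\in[k,k+1)$, let $\hat a=-1$ on the middle half $J_k'$ of $J_k$, and $\hat a=1$ elsewhere. The actuators vanish on some $J_k=(x_0-2l,x_0+2l)$. Take $s=k$ and $\varphi=\zeta^4$, with $\zeta\in C_c^\infty(J_k')$. The function $\psi(x)\coloneqq(4l^2-(x-x_0)^2)^{-1}$ satisfies $\psi''\le40l^2\psi^3$ on $J_k$. Put
\[
c_0\coloneqq(40\nu l^2)^{1/2},\qquad\lambda\coloneqq1+2c_0^2l^{-4},\qquad\overline y\coloneqq c_0\ex^{\lambda(t-k)}\psi.
\]
For $0\le t-k\le\lambda^{-1}$ we have $\overline y\le c_0l^{-2}$ on $J_k'$. Therefore, on $J_k$,
\[
\partial_t\overline y-\nu\partial_x^2\overline y+\overline y+\hat a\overline y^3\ge\lambda\overline y-(1-\hat a)\overline y^3\ge0.
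\]
The solution $y$ is bounded on this time interval, $y_0\ge0$, and $\overline y$ tends to $+\infty$ at the endpoints of $J_k$. By the comparison principle, $-y\le\overline y$. So $y\ge-c_0l^{-2}$, and hence $y^3\ge y^2-C$, on $J_k'$. Thus \eqref{riccati} holds on $(k,k+\lambda^{-1})$, and $w$ blows up in that interval if $w(k)$ is large.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{subsection}{0}\setcounter{equation}{0}

\subsection{Proof of Lemma~\ref{L:aver}}
Let $\DD h(t)\coloneqq\int_{t_0}^t\ex^{-(t-\tau)A}h(\tau)\ed\tau$. The operator $\DD\colon L^\infty(I,Z)\to C(I,V)$ is compact. Indeed, each $P_N\DD$ is compact by the Arzel\`a--Ascoli theorem, and the norm of $\DD-P_N\DD$ is at most $\int_0^{t_1-t_0}\sup_{i>N}\alpha_i^\vartheta\ex^{-t\alpha_i}\ed t$, which tends to zero. Testing with the $e_i$, we deduce that $\DD h_k\to0$ whenever $h_k$ is bounded in $L^\infty(I,Z)$ and tends weakly to zero in $L^2(I,Z)$.

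Take arbitrary data $(s_k,\xi_k)\in D$. Let $y_k$ and $\overline y_k$ be the corresponding solutions for $F_k$ and for $F$. Let $J_k=[s_k,s_k']\subseteq I$ be the largest interval on which $y_k$ exists and stays in $B_{\Lambda+1}$. It is enough to show that
\begin{equation}\label{close}
\sup_{J_k}|y_k-\overline y_k|_V\to0.
\end{equation}
Indeed, \eqref{close} forces $s_k'=t_1$ for large $k$ and, since the data are arbitrary, the convergence is uniform over $D$.

Put $h_k\coloneqq1_{J_k}(F_k-F)(\cdot,y_k)$, which is bounded in $L^\infty(I,Z)$. As $F$ is Lipschitz on $B_{\Lambda+1}$, the Gronwall inequality bounds the supremum in \eqref{close} by $C|\DD h_k|_{C(I,V)}$. So it remains to show that $h_k\to0$ weakly. On $J_k$ we have
\[
y_k(t)=\ex^{-(t-s_k)A}\xi_k+\DD\bigl(1_{J_k}F_k(\cdot,y_k)\bigr)(t).
\]
Every subsequence has a further subsequence along which $s_k\to s$, $s_k'\to s'$, $\xi_k$ converges in $H$, and the last term converges in $C(I,V)$. If $s=s'$, then $h_k\to0$ in $L^2(I,Z)$. Otherwise, on each compact interval $J\subset(s,s')$, the functions $y_k$ converge uniformly in $V$ to a continuous function $y$. Approximate $y$ uniformly on $J$ by a step function $\widetilde y$. By (b), $(F_k-F)(\cdot,\widetilde y)\to0$ weakly in $L^2(J,Z)$. By (a), its difference from $h_k$ is uniformly small on $J$ when $k$ is large and $\widetilde y$ is close to $y$. Hence $h_k\to0$ weakly in $L^2(J,Z)$. Finally, $\limsup_k|J_k\setminus J|$ can be made arbitrarily small, so the same holds in $L^2(I,Z)$. \qed

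\subsection{Proof of Lemma~\ref{L:rob}}
Choose $T>0$ with $C_{\rm lin}\ex^{-\mu_0T}\le\frac12\ex^{-\mu T}$, and let $\eta\le1$. Let $y$ and $\overline y$ be the solutions for $L_0+G$ and for $L_0$, with the same data $(s,y_0)$. The Gronwall inequality shows that $y$ exists on $[s,s+T]$ and that, on this interval,
\[
|y(t)|_V\le C_1|y_0|_V,\qquad|y(t)-\overline y(t)|_V\le C_2\eta|y_0|_V.
\]
The constants $C_1\ge1$ and $C_2$ are independent of $(s,y_0,\eta,G)$. If $C_2\eta\le\frac12\ex^{-\mu T}$, then $|y(s+T)|_V\le\ex^{-\mu T}|y_0|_V$. Iteration gives the result, with $C_0=C_1\ex^{\mu T}$. \qed

\end{document}
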